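# SHARP CONVERGENCE EXPONENTS FOR TWO-TIME-SCALE ANNEALING RANDOM SEARCH WITH DETERMINISTIC SCHEDULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the TS-MARS algorithm of Zhang and Hu can converge when its gains and temperatures are fixed in advance. The error is the mean squared distance from the optimizer under the $k$th sampling distribution. We allow all schedules with nonincreasing temperature, gains in $[0,1]$, and fast gain bounded away from one. For a $d$-dimensional objective with an interior maximum of quadratic order, no almost surely convergent schedule has error $O(k^{-p})$ with $p>1/2+2/d$. An explicit schedule attains this exponent up to logarithms, even on multimodal objectives, if the optimal value is known and the objective is $C^2$ and coordinatewise symmetric near its maximizer. Under the same conditions and for $d\ge2$, the best exponent with one time scale is $1/2+1/d$. The originally assumed ordering of the step sizes permits no polynomial rate.

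## 1 INTRODUCTION

Let $H$ be a bounded measurable function on a compact box $\mathbb X\subset\mathbb R^d$. We seek its unique maximizer

$$x^*=\arg\max_{x\in\mathbb X}H(x)\tag{1}$$

using only function values and an upper bound $H^*\ge H(x^*)$.

Model-based methods approach (1) by sampling from a distribution and moving it toward the better samples. For Model-based Annealing Random Search (MARS), Hu and Hu (2011) studied convergence and its asymptotic rate with a growing number of samples per iteration. Zhang and Hu (2017) introduced TS-MARS, in which a second, faster recursion reduces this number to one. Related single-sample methods appear in Joseph and Bhatnagar (2018) and Zhang and Hu (2019). Andrieu et al. (2024) analyze a similar reweighting step with exact expectations and prescribed variances. To our knowledge, none of this work bounds the rate of TS-MARS from either side.

This paper asks for the best rate over all deterministic schedules. Let $e_k$ be the mean squared distance from $x^*$ under the $k$th sampling distribution, and let $T_k$ be the temperature. Suppose that the maximum is interior and of quadratic order, $T_k$ is nonincreasing, and the fast gain stays away from one. Our main lower bound says that, whatever the gains,

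$$e_k\ge c_0T_k/\sqrt k$$

with probability bounded away from zero. Almost sure convergence also forces $\sum_kT_k^{d/2}=\infty$. Together these facts limit the exponent of $e_k$ to $1/2+2/d$.

We attain this exponent when $H^*=H(x^*)$ and $H$ is $C^2$ and coordinatewise symmetric near $x^*$. All four test functions of Zhang and Hu (2017) have the required form. For such problems the second time scale is worth exactly $1/d$ in the exponent when $d\ge2$, and the total error $\sum_ke_k$ can be made almost surely finite exactly when $d\le3$. We also find that the convergence theorem of Zhang and Hu (2017) needs an additional hypothesis.

The lower bound reflects the competition between selection and random loss of diversity. This idea goes back to Robertson (1960). For discrete estimation of distribution algorithms it was developed by Shapiro (2005), Sudholt and Witt (2019), and Doerr and Zheng (2020). The difficulty here is to handle two coupled recursions with arbitrary, possibly very irregular gains. Pearlmutter (2005) describes a $k^{-1/2}$ barrier for query points under noisy evaluations, whereas our evaluations are exact. Series conditions for convergence are familiar from Hajek (1988) and Costa, Jones, and Kroese (2007).

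Section 2 describes the algorithm and two schedules. Section 3 proves the lower bounds, Section 4 proves the matching upper bounds, and Section 5 concludes.

## 2 THE TS-MARS ALGORITHM AND ITS SCHEDULES

Let $\Gamma(x)=(x_1,\dots,x_d,x_1^2,\dots,x_d^2)$. The state of TS-MARS consists of two vectors $U_k$ and $\eta_k$, each the mean of $\Gamma$ under some probability law. The initial vectors are deterministic and have positive variance in every coordinate.

Put $g=H^*-H(x^*)$ and $G(x)=H(x^*)-H(x)$. We set $G=\infty$ outside $\mathbb X$, so infeasible candidates receive weight zero. This agrees with the reference distribution of Zhang and Hu (2017, equation (8)), which is restricted to $\mathbb X$. Iteration $k$ is as follows.

**Step 1:** Draw $X_k$ from the normal law with independent coordinates and moment vector $\eta_k$.

**Step 2:** With $w_k=\exp(-G(X_k)/T_k)$ and $b_k=\beta_k\exp(-g/T_k)$, set

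$$U_{k+1}=U_k+b_kw_k(\Gamma(X_k)-U_k).\tag{2}$$

**Step 3:** Set

$$\eta_{k+1}=\eta_k+\alpha_k(U_{k+1}-\eta_k).\tag{3}$$

**Definition 1** A *schedule* is a deterministic sequence $(\alpha_k,\beta_k,T_k)$ with $0\le\alpha_k\le1$, with $0\le\beta_k\le\bar\beta$ for some $\bar\beta<1$, and with $T_k>0$ nonincreasing. It is *convergent* for a given problem if $\eta_k\to\Gamma(x^*)$ w.p.1. It has *one time scale* if $\alpha_k\equiv1$.

The recursions commute with translations, so we take $x^*=0$. Let $\mathfrak F_k=\sigma(X_0,\dots,X_{k-1})$ and $E_k=E[\,\cdot\mid\mathfrak F_k]$. Write $X_{k,i}=\mu_{k,i}+\sigma_{k,i}z_{k,i}$ with $z_k$ standard normal, and set

$$q_k=|X_k|^2,\qquad v_k=\sum_i\sigma_{k,i}^2,\qquad e_k=E_kq_k=|\mu_k|^2+v_k,\qquad y_k=1+|z_k|^2.$$

Thus convergence means $e_k\to0$. Let $a_k$ be the vector of first moments in $U_k$, and $u_k$ the sum of its second moments. Since (2) and (3) are convex combinations, the state is bounded and all variances remain positive.

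### 2.1 Two Schedules

Section 3 will show that fast cooling requires a large $\beta_k$. On the other hand, large gains let sampling noise destroy the variance. Our second schedule meets both demands by using a large $\beta_k$ only while the sampling distribution is held fixed.

For $n\ge15$ and $N=2^n$, *block $n$* consists of the iterations $2N\le k<4N$. Before the first block, take $\alpha_k=1$, $\beta_k=0$, and the temperature of that block.

**Schedule I:** Throughout block $n$, take $\alpha_k=1$, $\beta_k=1/(n\sqrt N)$, and $T_k=(n^3/\sqrt N)^{2/d}$.

**Schedule II:** Throughout block $n$, take $T_k=(n^{10}/N)^{2/d}$. In the *search phase* $2N\le k<3N$, take $\beta_k=n^{-8}$ and $\alpha_k=0$, except that $\alpha_{3N-1}=1$. In the rest of the block use the gains of Schedule I.

Both schedules depend only on $d$.

## 3 LOWER BOUNDS FOR ALL SCHEDULES

We use two assumptions on the objective. The second is needed only in Section 4.

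**Assumptions:**

**B1.** The point $x^*=0$ is interior to $\mathbb X$, and $G(x)/|x|^2$ lies between two positive constants on $\mathbb X\setminus\{0\}$.

**B2.** Near $0$, the function $G$ is $C^2$ and even in each coordinate.

These assumptions allow any number of local maxima. By B1 there is a $\kappa$ such that, for all $x\in\mathbb R^d$ and $0<T\le T_0$,

$$1-\kappa|x|^2/T\le\exp(-G(x)/T)\le\exp(-|x|^2/(\kappa T)).\tag{4}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Our first lemma limits the speed of cooling.

**Lemma 1** Under B1, every convergent schedule satisfies $\sum_kb_kT_k^{d/2}=\infty$.

*Proof:* Suppose that the series converges, and let $\pi_k=\prod_{j<k}(1-b_jw_j)$. Variance is concave in the moment vector, so all variances in $U_k$ and $\eta_k$ are at least $c\pi_k$. Bounding the density of $X_k$ and using (4) gives $E_kw_k\le C(T_k/\pi_k)^{d/2}$.

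Fix a small $r>0$. The event that $|X_k|\ge r$ for all $k<n$ has positive probability. On it, $w_k\le CT_k^{d/2}$ for $k<n$, so $\pi_n\ge\pi_*$ for a constant $\pi_*>0$ independent of $n$. For large $n$,

$$E_n\sum_{k\ge n}b_kw_k\mathbf 1\{\pi_k\ge\pi_*/2\}\le1/4.$$

With conditional probability at least $1/2$, this sum is at most $1/2$. Induction using $\pi_k\ge\pi_n(1-\sum_{n\le j<k}b_jw_j)$ then gives $\pi_k\ge\pi_*/2$ for all $k$. Hence $e_k\not\to0$ with positive probability. □

For example, take $H(x)=-|x|^2$, $\alpha_k=(k+2)^{-0.9}$, $\beta_k=(k+2)^{-0.6}$, and $T_{k+1}=(1-\lambda_k)T_k$ with $\lambda_k=(k+2)^{-0.8}$. Assumptions A1–A4 of Zhang and Hu (2017) hold, but the series converges, so their Theorem 1 fails as stated. Their tracking argument uses a fixed positive temperature, while the effective gain $b_kw_k$ here becomes summable with positive probability.

We next record two elementary estimates.

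**Lemma 2** Let $X$ have independent normal coordinates and $E|X|^2\ge R>0$. Then, for $0<\delta\le1$,

$$P(|X|^2\le\delta R)\le C\sqrt\delta\,P(|X|^2\le R),$$

where $C$ depends only on $d$.

*Proof:* Choose $i$ with $\mu_i^2+\sigma_i^2\ge R/d$, assume $\mu_i\ge0$ by symmetry, and put $h=\sqrt{R/(2d)}$. Either $\mu_i\ge h$ or $\sigma_i\ge h$. In both cases the density $f$ of $X_i$ satisfies $f(x)\le2f(x')$ for $-h\le x\le x'\le h$. If $\delta\le1/(8d)$, it follows that

$$P(X_i^2\le\delta R)\le C\sqrt\delta\,P(h/2\le X_i\le h).$$

Multiply by $P(\sum_{j\ne i}X_j^2\le\delta R)$ and use $h^2+\delta R\le R$. For larger $\delta$ the claim is trivial. □

**Lemma 3** Let $\zeta_{k+1}=(1-b_kw_k)\zeta_k+b_kw_ky_k$, with $\zeta_0\ge1$ sufficiently large. Then, for all $k$,

$$|a_k-\mu_k|\le\zeta_k\sqrt{v_k},\qquad|u_k-e_k|\le2\zeta_k\sqrt{v_ke_k}.$$

*Proof:* Direct expansion gives

$$q_k\le y_ke_k,\qquad|X_k-\mu_k|\le y_k\sqrt{v_k},\qquad|q_k-e_k|\le2y_k\sqrt{v_ke_k}.\tag{5}$$

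Moreover,

$$U_{k+1}-\eta_{k+1}=(1-\alpha_k)\big[(1-b_kw_k)(U_k-\eta_k)+b_kw_k(\Gamma(X_k)-\eta_k)\big].$$

The claim follows by induction, because $v_{k+1}\ge(1-\alpha_k)v_k$ and $e_{k+1}\ge(1-\alpha_k)e_k$. □

We now merge the two recursions into one process, which would be a martingale if every $w_k$ were one. Fix a horizon $K$. Starting from $\phi_K=0$, define deterministic weights backward in time by

$$\chi_k=\alpha_k+(1-\alpha_k)\phi_{k+1},\qquad\gamma_k=\chi_kb_k,\qquad\phi_k=\chi_k-\gamma_k.$$

Set $M_k=\phi_ku_k+(1-\phi_k)e_k$ and $m_k=\phi_ka_k+(1-\phi_k)\mu_k$. Then $M_K=e_K$ and $|m_k|^2\le M_k$. By (3), $M_{k+1}=\chi_ku_{k+1}+(1-\chi_k)e_k$, and similarly for $m_{k+1}$. Consequently,

$$\begin{aligned}M_{k+1}-M_k&=\gamma_k\big[q_k-e_k-(1-w_k)(q_k-u_k)\big],\\ m_{k+1}-m_k&=\gamma_k\big[X_k-\mu_k-(1-w_k)(X_k-a_k)\big],\end{aligned}\tag{6}$$

and

$$e_{k+1}=(1-r_k)e_k+r_kM_{k+1},\qquad r_k=\alpha_k/\chi_k\in[0,1],\tag{7}$$

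where $r_k=1$ if $\chi_k=0$.

For a constant $\varepsilon\in(0,1]$ to be chosen later, put

$$A=\frac{\varepsilon T_K}{\kappa\sqrt K},\qquad L=K^{1/20},\qquad\tau=\min\{k\le K:M_k\le A\},$$

with $\tau=\infty$ if there is no such $k$. By (4),

$$1-w_k\le\frac{\varepsilon q_k}{A\sqrt K}\qquad(k\le K).\tag{8}$$

For large $K$, therefore, $q_k\le L^2A$ implies $w_k\ge1/2$. The next two lemmas describe the state at time $\tau$.

**Lemma 4** Assume B1. Let $\Omega_K$ be the event that, for every $k\le K$, we have $y_k,\zeta_k\le L$, and $u_k\le A$ implies $e_k\le LA$. Then $P(\Omega_K)\to1$.

*Proof:* Normal tail bounds handle $y_k$, and hence its running average $\zeta_k$. Put $R=LA$ and fix a small $\theta\in(0,1/2)$. Suppose that

$$e_k>R\quad\text{and}\quad u_k\le\theta R.\tag{9}$$

Since $u_{k+1}/u_k=1+b_kw_k(q_k/u_k-1)$,

$$\Big(\frac{u_k}{u_{k+1}}\Big)^{40}\le\begin{cases}1+Cb_k,&q_k<2u_k,\\ 1-b_k/3,&2u_k\le q_k\le R,\\ 1,&q_k>R.\end{cases}$$

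By Lemma 2, the conditional expectation is at most one if $\theta=\theta(d,\bar\beta)$ is small enough. Thus $u_k^{-40}$ is a supermartingale while (9) holds.

Now suppose that $u_k\le A$ and $e_k>R$. For large $K$ we have $A\le\theta R<u_0$. Let $j-1$ be the last time before $k$ at which $u$ exceeds $\theta R$. Then $u_j\ge(1-\bar\beta)\theta R$. Also (9) holds at all times $j,\dots,k$, since $e_i\le R$ at one of them would force $e_k\le R$ by (3). For each fixed $j$, the maximal inequality bounds the probability of such a descent by $CL^{-40}=CK^{-2}$. Sum over $j\le K$. □

**Lemma 5** Assume B1. There is $\delta=\delta(d,\bar\beta)>0$ such that $P(\Omega_K,\ \tau\le K,\ M_\tau<\delta A)\le1/2$ for large $K$.

*Proof:* Take $\delta\le\min(1-\bar\beta,1/8)$, and $K$ so large that $\tau\ge1$. Put $M_k^-=M_k-\gamma_ke_k$. Then

$$M_k^-\ge(1-\bar\beta)\min(u_k,e_k),\qquad M_{k+1}=M_k^-+\gamma_k\big(w_kq_k+(1-w_k)u_k\big).$$

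For $k<K$, let $D_k=\{k<\tau,\ M_k^-<\delta A\}\in\mathfrak F_k$. On $D_k$ we have $\gamma_ke_k>(1-\delta)A$, hence $e_k>A$, and hence $u_k<A$. If also $\gamma_kq_k\le A/4$, then (8) gives $M_{k+1}\le\delta A+2\gamma_kq_k\le A$, so $\tau=k+1$.

Conversely, suppose that $\Omega_K$ holds, $\tau=k+1$, and $M_\tau<\delta A$. Then $D_k$ holds, so $q_k\le y_ke_k\le L^2A$ and $w_k\ge1/2$. Therefore $\gamma_kq_k\le2\delta A$. Lemma 2, applied conditionally with $R=A/(4\gamma_k)\le e_k$, bounds the probability in question by

$$\sum_kP(D_k,\ \gamma_kq_k\le2\delta A)\le C\sqrt\delta\sum_kP(\tau=k+1)\le C\sqrt\delta.$$

Choose $\delta$ small. □

After time $\tau$, selection is weak. Noise could still carry $M_k$ toward zero, but the same noise displaces the mean $m_k$. The following proof uses a potential that balances these effects.

**Theorem 1** Assume B1. There is $c_0=c_0(d,\kappa,\bar\beta)>0$ such that, for every schedule and every event $D\in\sigma(X_0,X_1,\dots)$ of positive probability,

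$$\liminf_{K\to\infty}P\big(e_K\ge c_0T_K/\sqrt K\ \big|\ D\big)\ge c_0.$$

*Proof:* It suffices to treat the sure event. Indeed, restarting the algorithm at time $n$ and applying Fatou's lemma then covers $D\in\mathfrak F_n$, and such events approximate every $D$.

If $\tau=\infty$, then $e_K>A$. By Lemmas 4 and 5, with probability at least $1/2-o(1)$, either $\tau=\infty$ or

$$\delta A\le M_\tau\le A,\qquad e_\tau\le LA,\qquad\zeta_\tau\le L.\tag{10}$$

Condition on a history up to $\tau$ satisfying (10), and rescale lengths so that $A=1$. We must show that $P(e_K\ge c)\ge c$. The constants $c,C$ below depend only on $d$ and $\bar\beta$.

*Controlling $e_k$.* Let $B_k=\max(1,M_\tau,\dots,M_k)$. We claim that there are numbers $h_k$, determined at time $\tau$, with

$$e_k\le2B_k+h_k,\qquad0\le h_k\le L,\qquad\sum_{\tau\le k<K}\gamma_kh_k\le2.\tag{11}$$

If $e_\tau\le2$, then (7) allows $h_k=0$. Otherwise take $h_k=e_\tau\Pi_k$, where $\Pi_k=\prod_{\tau\le j<k}(1-r_j)$. The first two claims follow from (7) and (10).

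For the third, $(1-\phi_\tau)e_\tau\le1$ gives $\phi_\tau\ge1/2$. Since $1-r_k=(1-\alpha_k)\phi_{k+1}/\chi_k$, we have $\phi_k>0$ as long as $\Pi_k>0$. Put $O_k=\Pi_k(1-\phi_k)/\phi_k$ at those times, and $O_k=0$ afterward. When $\Pi_k>0$,

$$O_{k+1}\le\Pi_k\frac{1-\chi_k}{\chi_k}=O_k-\frac{\Pi_kb_k}{\phi_k}\le O_k-\gamma_k\Pi_k.$$

Thus $\sum_k\gamma_kh_k\le e_\tau O_\tau\le2$, which proves (11).

*The potential.* Put $\Lambda=1+291/\delta$, $\bar B=\exp(\Lambda+50)$, and

$$F(M,B)=M(\Lambda-\ln B)-M^2/B,\qquad\Phi_k=F(M_k,B_k)+50|m_k|^2.$$

This use of a running maximum follows Azéma and Yor (1979). We have

$$\Phi_\tau\ge291,\qquad\Phi_k\le M_k\ln(\bar B/B_k).\tag{12}$$

For fixed $B$, the function $M\mapsto F(M,\max(B,M))$ is continuously differentiable, and its second derivative is at least $-2/B$ on each side of $B$.

Let $\tau'$ be the first $k\ge\tau$ with $B_k\ge\bar B$ or $k=K$, and consider $\tau\le k<\tau'$. The leading terms in the brackets of (6) are centered, with

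$$E_k(q_k-e_k)^2\le4v_ke_k,\qquad E_k|X_k-\mu_k|^2=v_k.$$

By (5), (8), and Lemma 3, the terms containing $1-w_k$ have conditional $L^2$ norm at most $Cs_k\sqrt{v_k}$, where

$$s_k=\varepsilon(1+e_k)^{3/2}\zeta_k/\sqrt K.$$

Apply Taylor's formula to $F$ and expand $|m_{k+1}|^2$, using $|x|^2/2-|x'|^2\le|x+x'|^2\le2|x|^2+2|x'|^2$. This gives

$$E_k\Phi_{k+1}-\Phi_k\ge\gamma_k^2\Big(25v_k-\frac{8v_ke_k}{B_k}\Big)-C\gamma_ks_k\sqrt{v_k}-C\gamma_k^2s_k^2v_k.$$

Treating $h_k\le B_k$ and $h_k>B_k$ separately, (11) yields $8v_ke_k/B_k\le24v_k+72h_k^2$. Hence

$$E_k\Phi_{k+1}-\Phi_k\ge W_k-72\gamma_k^2h_k^2,\qquad W_k=\gamma_k^2v_k-C\gamma_ks_k\sqrt{v_k}-C\gamma_k^2s_k^2v_k.\tag{13}$$

*Summing the errors.* Before $\tau'$ we have $e_k\le CL$, so $E_kw_k\ge1/2$ for large $K$. Convexity gives $E_k\zeta_{k+1}^2\le(1-b_k/2)\zeta_k^2+Cb_k$. Therefore

$$E[\zeta_k^2;\,k<\tau']\le C+\ell_k,\qquad\ell_k=L^2\prod_{\tau\le j<k}(1-b_j/2),$$

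and $\sum_k\gamma_k\ell_k\le2L^2$.

The times with $h_k+\ell_k>1$ have total gain $\sum\gamma_k\le2+2L^2$. At each of them, $E[s_k^2v_k;\,k<\tau']\le CL^6/K$. Together they contribute at least $-CL^5/\sqrt K=-CK^{-1/4}$ to $\sum_kE[W_k;\,k<\tau']$.

At every other time $e_k\le C$. Completing the square gives $W_k\ge-Cs_k^2$, so $E[W_k;\,k<\tau']\ge-C\varepsilon^2/K$.

Finally, $\sum_k\gamma_k^2h_k^2\le4$. Summing (13), we obtain

$$E\Phi_{\tau'}\ge291-288-C\varepsilon^2-CK^{-1/4}\ge1$$

for a sufficiently small fixed $\varepsilon$ and all large $K$. By (12), $\Phi_{\tau'}\le0$ if $B_{\tau'}\ge\bar B$. Otherwise $\tau'=K$ and $\Phi_{\tau'}\le e_K\ln\bar B$. Thus $E[e_K;\,e_K\le\bar B]\ge1/\ln\bar B$, and

$$P\Big(e_K\ge\frac1{2\ln\bar B}\Big)\ge\frac1{2\bar B\ln\bar B}.$$

Restoring the scale $A$ completes the proof. □

Combining Theorem 1 with Lemma 1 bounds the possible exponents.

**Theorem 2** Assume B1, and let the schedule be convergent. Then $\limsup_kk^pe_k=\infty$ w.p.1 in each of the following cases:

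(a) $p>1/2+2/d$;

(b) $\sum_k\beta_k^2<\infty$ and $p>1/2+1/d$;

(c) $H^*>H(x^*)$ and $p>1/2$;

(d) $\alpha_k=o(\lambda_k)$, where $\lambda_k=1-T_{k+1}/T_k$, and $p>0$;

(e) $\alpha_k\equiv1$, $d\ge2$, $H$ is Lipschitz near $x^*$, and $p>1/2+1/d$.

Moreover, if $d\ge4$, then $\sum_ke_k=\infty$ w.p.1.

*Proof:* Suppose that $D=\{e_k\le nk^{-p}\text{ for all }k\ge1\}$ has positive probability for some $n$. Theorem 1 gives

$$T_k=O(k^{1/2-p}).\tag{14}$$

In cases (a), (b), and (c), this makes $\sum_kb_kT_k^{d/2}$ finite, contradicting Lemma 1. In (b) we use the Cauchy–Schwarz inequality.

In case (d), fix $0<\varepsilon<\min(1,p/3)$. From some index $j$ on, $1-\alpha_k\ge(1-\lambda_k)^\varepsilon$, so $e_k\ge e_j(T_k/T_j)^\varepsilon$. Lemma 1 gives $T_k\ge k^{-3}$ infinitely often, which excludes $D$.

In case (e), we show that gains large enough to satisfy Lemma 1 make the variance collapse while the mean is still away from $0$. Fix $\varepsilon\in(0,1/4)$ with $p>1/2+1/d+2\varepsilon$, and let $S_K=\sum_{K/2\le k\le K}b_k$.

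The inequality $T_K^{d/2}S_K\ge K^{-\varepsilon}$ holds for infinitely many $K$. Otherwise each late dyadic interval $[N,2N)$ would contribute at most

$$\int_0^N\min(C,N^{-\varepsilon}/t)\,dt=O(N^{-\varepsilon}\ln N)$$

to the series in Lemma 1. Restrict $K$ to these values, and put $V_K=S_K/\sqrt K\le\sqrt K$. Since $d\ge2$, we have $1/T_K\le K^{1/d+\varepsilon}\max(V_K,1)$. By (14), $V_K>K^\varepsilon$ for large $K$.

For $k\ge1$ we have $U_k=\eta_k$. With $Y_k=|X_k-\mu_k|^2/v_k$, recursion (2) gives

$$v_{k+1}/v_k=1+b_kw_k(Y_k-1)-b_k^2w_k^2Y_k.\tag{15}$$

Here $E_kY_k=1$ and $Y_k\le y_k$. By (4) and (5), the conditional mean of (15) is at most $1-b_k^2+Cb_ke_k/T_K$ for $k<K$.

Over $K/2\le k<K$ we have $\sum b_k^2\ge2(S_K-1)^2/K\ge V_K^2$. Also $e_k/T_K\le CK^{-1/2-\varepsilon}V_K$ as long as the inequalities defining $D$ hold. Iterating gives $E[v_K;D]\le C\exp(-V_K^2/2)$. Since $T_K\ge K^{-1-\varepsilon}$, Theorem 1 now shows that $\liminf_KP(D\cap D_K)>0$, where

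$$D_K=\{v_K\le K^{-30},\ K^{-2}\le|\mu_K|^2\le nK^{-p}\}.$$

On $D_K$, run the algorithm until $v_k>K^{-20}$ or $|\mu_k-\mu_K|>1/(4K)$. On the ball of radius $1/(2K)$ about $\mu_K$, the function $\exp(-G/T)$ has Lipschitz constant at most

$$\frac CT\exp\Big(-\frac1{4\kappa K^2T}\Big)\le CK^2,$$

whatever $T$ is. Before stopping, $w_k$ thus differs from $\exp(-G(\mu_k)/T_k)$ by at most $CK^2|X_k-\mu_k|$. This also holds for $X_k$ outside the ball, because then $|X_k-\mu_k|\ge1/(4K)$.

By (15), $E_kv_{k+1}\le(1+CK^{-8})v_k$ before stopping. Also $E_k|\mu_{k+1}-\mu_k|\le K^{-10}$. By Markov's inequality, the probability of stopping by time $K^5$ is at most $2K^{-10}+4K^{-4}$. Without stopping, $e_{K^5}\ge1/(2K^2)$, which excludes $D$ because $5p>2$. Hence $P(D\cap D_K)\to0$, a contradiction.

For the last assertion, suppose that $\{\sum_ke_k\le n\}$ has positive probability for some $n$. Applying Theorem 1 to this event and summing expectations gives $\sum_kT_k/\sqrt k<\infty$. Monotonicity then gives $T_k\le C/\sqrt k$, so $\sum_kT_k^2<\infty$. For $d\ge4$ this contradicts Lemma 1. □

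The condition $\alpha_k=o(\lambda_k)$ in (d) is part of assumption A4 of Zhang and Hu (2017).

## 4 CONVERGENCE RATES OF THE TWO SCHEDULES

Throughout this section, assume B1, B2, and $H^*=H(x^*)$, so that $b_k=\beta_k$. Constants may depend on the problem and the initial state.

We first replace $G$ by a convex function. The Hessian $Q$ of $G$ at $0$ is diagonal and positive definite. Define

$$\tilde G(x)=\tfrac12x^TQx+\vartheta(x/r)\big(G(x)-\tfrac12x^TQx\big),$$

where $\vartheta$ is a smooth radial cutoff equal to one near $0$. As $r\to0$, the Hessian of $\tilde G$ tends to $Q$ uniformly. Fix $r$ so small that $\tilde G$ is strongly convex and $\frac23Q_{ii}\le\partial_i^2\tilde G\le\frac43Q_{ii}$. This function is even in each coordinate. Its weight $\tilde w=\exp(-\tilde G/T)$ satisfies

$$|\tilde w-\exp(-G/T)|\le\omega:=\exp(-c/T)\quad\text{on }\mathbb R^d.\tag{16}$$

For both schedules, $\omega_k=\exp(-c/T_k)$ decays faster than every power of $k$.

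For a product normal law, put $\tilde Z=E\tilde w(X)$, and use tildes for the law tilted by $\tilde w/\tilde Z$. For one coordinate with mean $\mu$ and variance $\sigma^2$, write $s=\mu^2+\sigma^2$ and $\psi=\sigma^2/s$. A lower bound on $\psi$ keeps the optimizer within a bounded number of standard deviations of the mean.

**Lemma 6** In coordinate $i$, let $t=2Q_{ii}\sigma^2/(3T)$. Then

$$\tilde\sigma^2\ge\frac{\sigma^2}{1+2t},\qquad\tilde s\le\frac s{1+t},\qquad\tilde\psi\ge\psi.$$

The tilted fourth central moment is at most $C\tilde\sigma^4$.

*Proof:* Given the other coordinates, the tilted density is proportional to $\exp(-V)$ with $1+t\le\sigma^2V''\le1+2t$. If $m$ is its mean, integration by parts gives $E[(x-m)(V'(x)-V'(m))]=1$. Its variance therefore lies between $\sigma^2/(1+2t)$ and $\sigma^2/(1+t)$.

As a function of the natural parameter $\mu/\sigma^2$, the mean $m$ vanishes at zero by symmetry, and its derivative is the variance. Hence $|m|\le|\mu|/(1+t)$. Since $1+2t\le(1+t)^2$, the conditional variance is at least $\psi$ times the conditional second moment. Averaging over the other coordinates proves the three inequalities.

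Marginals of log-concave laws are log-concave. On the line, such laws have fourth central moment at most an absolute constant times the squared variance. Both facts can be found in Lovász and Vempala (2007, Section 5), and they give the last claim. □

The next lemma shows that sampling noise does not drive $\psi$ to zero. Call an iteration *ordinary* if it uses the gains of Schedule I. Before and after such an iteration, $U=\eta$.

**Lemma 7** Under either schedule, $\inf_{k,i}\psi_{k,i}>0$ w.p.1.

*Proof:* Fix a coordinate, with sample $x=\mu+\sigma z$. An ordinary iteration multiplies $\psi$ by

$$\frac{(1-\beta w)(1+\beta wz^2)}{1+\beta w(x^2/s-1)}.$$

The logarithm of this factor is at least $\beta w(z^2-x^2/s)-\beta^2(1+z^4)$. By Lemma 6,

$$\tilde E[z^2-x^2/s]\ge\tilde\sigma^2/\sigma^2-\tilde s/s\ge0.$$

Our lower bound thus has conditional mean at least $-2\beta\omega-4\beta^2$ and conditional variance at most $C\beta^2$. Both quantities are summable over ordinary iterations. By martingale convergence, the cumulative contribution of these iterations to $\ln\psi$ is bounded below w.p.1.

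It remains to show that the search phase of block $n$ multiplies $\psi$ by at least $1-Cn^{-2}$, except with probability $Cn^{-2}$. The Borel–Cantelli lemma then finishes the proof, since $\psi$ is always positive.

Condition on the start of the phase. Its $N$ samples are independent and identically distributed. Put $\xi=(1,z)^T$, and represent a law by the matrix $E\xi\xi^T$. The sampling law has matrix $I$. Let $\tilde S$ be the matrix of the tilted law, and $S$ that of $U$ at the end of the phase. The identity

$$\psi=\min_{\lambda\in\mathbb R}E(1-\lambda x)^2$$

shows that $\psi$ is a concave, homogeneous function of the matrix, monotone in the semidefinite order.

If $\tilde Z\le N^{-2}$, then $S\succeq(1-\sum w_k)I$ and $E\sum w_k\le2/N$ for large $n$. Markov's inequality gives the claim.

Suppose that $\tilde Z>N^{-2}$. By Jensen's inequality,

$$\tilde Ez^2\le4\ln\tilde E\exp(z^2/4)\le4\ln(\sqrt2/\tilde Z)\le Cn.$$

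Also $\det\tilde S=\tilde\sigma^2/\sigma^2\ge cT$ by Lemma 6. Hence

$$(cT/n)I\preceq\tilde S\preceq CnI.\tag{17}$$

Run (2) on the same samples with weights $\tilde w$, and call the resulting matrices $\hat S_j$, $0\le j\le N$. Subtracting the two recursions and using (16) gives $E\|S-\hat S_N\|\le CN^2\omega$.

Write $\hat S_j=P_j+\Delta_j$, where $P_0=I$, $\Delta_0=0$, and

$$P_{j+1}=(1-\beta\tilde w_j)P_j+\beta\tilde w_j\tilde S,\qquad\Delta_{j+1}=(1-\beta\tilde w_j)\Delta_j+\beta\tilde w_j(\xi_j\xi_j^T-\tilde S).$$

The matrix $\Delta_j$ is centered and independent of sample $j$. Use the norm $\|\Delta\|_*=\|\tilde S^{-1/2}\Delta\tilde S^{-1/2}\|_F$. The fourth-moment bound in Lemma 6 gives $\tilde E\|\xi\xi^T-\tilde S\|_*^2\le C$, so

$$E\|\Delta_{j+1}\|_*^2\le(1-\beta\tilde Z)E\|\Delta_j\|_*^2+C\beta^2\tilde Z.$$

Thus $E\|\Delta_N\|_*^2\le C\beta=Cn^{-8}$, uniformly in $\tilde Z$. By (17) and Markov's inequality, $\|S-P_N\|_*\le2n^{-3}$ except with probability $Cn^{-2}$.

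The matrix $P_N$ is a convex combination of $I$ and $\tilde S$. Hence $\tilde S\preceq CnP_N$, and $\psi(P_N)\ge\psi(I)$ by Lemma 6. Outside the exceptional event we get $S\succeq(1-Cn^{-2})P_N$, which proves the claim. □

Both schedules therefore reach the bound of Theorem 1 up to logarithms.

**Theorem 3** Assume B1, B2, and $H^*=H(x^*)$. Under either schedule,

$$e_k=O\big(T_kk^{-1/2}(\ln k)^{d+5}\big)\quad\text{w.p.1}.$$

In particular, Schedule I gives $e_k=O(k^{-1/2-1/d}(\ln k)^{d+11})$ and Schedule II gives $e_k=O(k^{-1/2-2/d}(\ln k)^{d+25})$.

*Proof:* Fix $\psi_*>0$, and let $\nu$ be the first time that some $\psi_{k,i}<\psi_*$. By Lemma 7, it suffices to prove the bound on $\{\nu=\infty\}$, with constants depending on $\psi_*$. We work in block $n$, with temperature $T$. Let $\tilde e_k$ be the tilted mean of $|X_k|^2$. For $k<\nu$,

$$\tilde Z_k\ge c(1+e_k/T)^{-d/2},\qquad\tilde e_k\le CT,\qquad e_k-\tilde e_k\ge\frac{c\,e_k^2}{T+e_k}.\tag{18}$$

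The first bound follows by integrating $\exp(-C|x|^2/T)\le\tilde w(x)$ and using $\mu_{k,i}^2\le\sigma_{k,i}^2/\psi_*$. The others follow from Lemma 6. For the last, use the coordinate with the largest second moment.

At every iteration, (2) and (16) give

$$E_ku_{k+1}\le u_k+\beta_k\tilde Z_k(\tilde e_k-u_k)+C\omega_k.\tag{19}$$

We always have $\tilde e_k\le e_k$. During a search phase, $e_k$, $\tilde e_k$, and $\tilde Z_k$ are constant. It follows that $e_k+C\sum_{j\ge k}\omega_j$ is a nonnegative supermartingale when each search phase is counted as one step.

In the first half of the block and before $\nu$, both schedules satisfy $\beta_k\tilde Z_k\ge c\beta_kT^{d/2}=cn^2/N$. Iterate (19), using $u_k=e_k\ge\tilde e_k$ for Schedule I and the constant coefficients for Schedule II. This gives

$$E[e_{3N};\,\nu>3N]\le C\exp(-cn^2)+CT+CN\omega\le CT.$$

By the maximal inequality,

$$P\Big(\nu>3N,\ \sup_{k\ge3N}e_k>n^2T\Big)\le Cn^{-2}.\tag{20}$$

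For $3N\le k\le4N$, let $D_k$ be the event that $\nu>k$ and $e_j\le n^2T$ for $3N\le j\le k$. Put $x_k=E[e_k;D_k]$. For $k<4N$, (18), (19), and Jensen's inequality give

$$x_{k+1}\le x_k-\rho x_k^2+C\omega,\qquad\rho=\frac c{n^{d+3}T\sqrt N}.$$

The sequence $x_k-C(k-3N)\omega$ is nonincreasing. While it remains positive, its reciprocal increases by at least $\rho$ per step. Therefore

$$x_{4N}\le\frac1{\rho N}+CN\omega\le Cn^{d+3}T/\sqrt N.$$

A second use of the maximal inequality, together with (20), yields

$$P\Big(\nu=\infty,\ \sup_{k\ge4N}e_k>n^{d+5}T/\sqrt N\Big)\le Cn^{-2}.$$

Temperatures in consecutive blocks are comparable, so the Borel–Cantelli lemma completes the proof. □

Define the *optimal exponent* of a class of schedules as the supremum of those $p$ for which some member has $e_k=O(k^{-p})$ w.p.1. Theorems 2 and 3 give the following.

**Corollary 1** Assume B1, B2, and $H^*=H(x^*)$.

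(a) The optimal exponent of all schedules is $1/2+2/d$.

(b) The optimal exponent of schedules with $\sum_k\beta_k^2<\infty$ is $1/2+1/d$.

(c) If $d\ge2$, the optimal exponent of schedules with one time scale is $1/2+1/d$.

(d) Some schedule has $\sum_ke_k<\infty$ w.p.1 if and only if $d\le3$.

The weighted sphere, Griewank, trigonometric, and Levy functions of Zhang and Hu (2017) are smooth and even in each coordinate about their maximizers. In each case $G$ is a positive definite quadratic plus a nonnegative term, so B1 and B2 hold. In the dimension $d=10$ used there, and with $H^*=H(x^*)$, the optimal exponent is $0.7$ with two time scales and $0.6$ with one.

## 5 CONCLUSIONS

At an interior maximum of quadratic order, deterministic schedules for TS-MARS face two limits. Sampling noise keeps the error at order $T_k/\sqrt k$ or above with probability bounded away from zero, and almost sure convergence restricts how fast $T_k$ may fall. When the optimal value is known and the maximum is smooth and coordinatewise symmetric, one schedule reaches both limits up to logarithms.

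We have not proved sharpness without B2 or when $H^*>H(x^*)$, and the one-time-scale exponent for $d=1$ remains open. Our bounds concern the sampling distribution rather than the best point evaluated so far. They do not cover gains or temperatures chosen from the observations, such as the cooling rule in the experiments of Zhang and Hu (2017).
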